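# Dead-Zone Accelerated Value Iteration for Reversible and Sectorial MDPs with Inexact Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

On reversible Markov chains, momentum reduces the number of exact Bellman backups used by Value Iteration (VI) from roughly $H=1/(1-\gamma)$ to roughly $\sqrt H$. We ask whether this speed-up survives the supremum-norm errors that VI itself tolerates. For controllers with scalar gains it does not, however the gains are adapted. Under errors of any inverse-polynomial size, there are symmetric chains with quasi-polynomially many states on which all such controllers need $\Omega(H/\log H)$ backups.

We show that a state-wise nonlinearity, a *dead zone* that widens at each restart, restores the speed-up. Consider a reversible chain with rewards in $[-1,1]$ and smallest stationary probability $\rho_{\min}$, and errors of size $\varepsilon\le c/\log(H/\rho_{\min})$. Our controller reaches a supremum-norm Bellman error of $2\varepsilon$ in $O(\sqrt H\log(H/\rho_{\min})\log(H/\varepsilon))$ backups. The result extends to optimal stopping, and to MDPs whose policies satisfy a common sector condition of angle $\theta<\pi/2$. In that case $\sqrt H$ becomes $H^{\pi/(2\pi-2\theta)}$, with further logarithmic and $\theta$-dependent factors in the cost and the error tolerance. Under inexact backups, no algorithm has a better exponent.

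## 1 Introduction

Value Iteration (VI) is the template for many approximate Dynamic Programming and Reinforcement Learning algorithms, largely because it is robust. If every Bellman backup is wrong by at most $\varepsilon$ at every state, VI still comes within about $\varepsilon H$ of the value function, where $H=1/(1-\gamma)$ [Bertsekas and Tsitsiklis, 1996]. This bound does not depend on the number of states. The drawback is that VI needs about $H$ backups to halve its error.

Farahmand and Ghavamzadeh [2021] treated VI as a feedback system and asked whether a better controller could improve its speed or its robustness. They pursued speed. Their Proportional-Derivative (PD) controller has rate $1-\Theta(1/\sqrt H)$ on reversible chains, and their gain adaptation rule tunes the gains on other problems. Both assume exact backups, which the algorithms built on VI rarely have. This paper asks whether one controller can be as fast as PD VI and as robust as VI.

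The difficulty is a mismatch of norms. Acceleration relies on a weighted Euclidean structure, whereas the errors and the desired guarantee are in the supremum norm. Passing between the two loses at least the square root of the number of states.

After setting up the model (Section 2), we show that a polynomial loss is unavoidable for scalar gains (Section 3). Errors as small as $H^{-100}$ can remove essentially all of the acceleration on a symmetric chain. This applies to PID VI with any rule for adapting its scalar gains, and to the Nesterov, Anderson and Krylov methods.

We then add a dead zone and a saturation to the controller, both acting separately at each state (Section 4). Under a sector condition, which every reversible chain satisfies, and for errors below an inverse-polylogarithmic threshold, the new controller is accelerated and ends within $2\varepsilon H$ of the value function. Its horizon exponent is optimal among all algorithms that use inexact backups (Section 5). Section 6 discusses earlier work, and the proofs are in the appendices.

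## 2 Approximate Value Iteration as a Disturbed Dynamical System

Consider a Markov Decision Process (MDP) with $d$ states, finitely many actions, rewards in $[-1,1]$, and $H\ge2$. The agent may also stop at $x$ and collect a known payoff $g(x)\in[-\infty,H]$. Taking $g\equiv-\infty$ gives an ordinary MDP. Define

$$
(\Phi V)(x)=\max_a\{r(x,a)+\gamma(P_aV)(x)\},\qquad TV=\max\{g,\Phi V\}.
$$

Policy evaluation (PE) is the case of one action and no stopping. The operator $T$ is a $\gamma$-contraction in the supremum norm and maps the cube $[-H,H]^d$ into itself. Its fixed point $V^*$ satisfies

$$
\|V-V^*\|_\infty\le H\|TV-V\|_\infty. \tag{1}
$$

We use $c$ and $C$ for positive absolute constants whose values may change.

**Inexact backups.** An algorithm accesses the MDP by submitting a vector $V$ and receiving

$$
\tilde Q(x,a)=r(x,a)+\gamma(P_aV)(x)+\xi(x,a),\qquad \|\xi\|_\infty\le\varepsilon\max\{1,\|V\|_\infty/H\}. \tag{2}
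$$

The disturbance $\xi$ may depend on the entire history. On the cube, (2) is the usual error model. Outside it, the bound grows so that the error cannot be removed by scaling up the query.

Starting from zero, VI clipped to the cube has error at most $\gamma^kH+\varepsilon H$ after $k$ backups. For $\varepsilon\le1$, no algorithm can guarantee less than $\varepsilon H$, because a constant disturbance looks like a shift of the rewards.

**Sector condition.** Given a probability vector $\rho$ with smallest entry $\rho_{\min}>0$, write

$$
\langle u,v\rangle=\sum_x\rho(x)u(x)v(x),\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_1=\sum_x\rho(x)|v(x)|.
$$

**Assumption 1** (angle $\theta\in[0,\pi/2)$)**.** *Let $K=1/\cos\theta$. There are a probability vector $\rho>0$ and an inner product $\langle\cdot,\cdot\rangle_S$ such that, for all $u,v$ and every deterministic choice of actions $\pi$,*

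$$
\frac{\|v\|^2}{2H}\le\|v\|_S^2\le2\|v\|^2,\qquad \langle v,(I-\gamma P^\pi)v\rangle\ge\|v\|_S^2,\qquad \langle u,(I-\gamma P^\pi)v\rangle\le K\|u\|_S\|v\|_S.
$$

For a single chain this is the familiar sector condition [Komorowski et al., 2012]. It does not involve $r$ or $g$. Appendix A verifies it in three cases:

- A reversible chain with a positive stationary distribution has $\theta=0$.
- A chain whose stationary flow, under a positive stationary distribution, is a mixture of directed cycles of length at most $m\ge2$ has $\theta=\pi/2-\pi/m$.
- If every action's transition law is within $\chi^2$-divergence $t^2/(2H)$ of one such reversible chain, with $t\le1/2$, then one can take $K=(1+t)/(1-t)$.

## 3 Scalar Gains under Disturbance

We call a PE algorithm a *scalar-gain controller* if each query, and the final output, is a real linear combination of the all-ones vector and the earlier answers. The coefficients are unrestricted. They may be random, depend nonlinearly on the history, or be chosen with full knowledge of the chain.

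With a constant initial vector, this class includes PID VI with adapted scalar gains. It also includes the Nesterov, Chebyshev, Anderson and anchored iterations, and GMRES, with any restarts or rescaling.

**Theorem 1** (Scalar gains do not accelerate robustly)**.** *Let $H\ge2$, $\varepsilon\in(0,1]$ and $\kappa\in(0,1/2]$. There are a PE problem with a symmetric transition matrix and*

$$
\log d\le C\kappa^{-2}\log(H/\varepsilon),
$$

*and a disturbance obeying (2), such that every scalar-gain controller needs at least $c\,\kappa H^{1-\kappa}$ backups to output $V$ with $\|V-V^*\|_\infty\le H/20$.*

For fixed $\kappa$, the chain has size polynomial in $H/\varepsilon$. For large $H$ and $\kappa=1/\log H$, its size is quasi-polynomial and the bound is $cH/\log H$.

The proof is in Appendix C. A random walk on a tree has real eigenvalues, but in the supremum norm it has very accurate *approximate* eigenvalues far from the real line. A small disturbance makes them indistinguishable from true ones to any controller that treats all states alike.

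## 4 A Dead-Zone Controller for Accelerating VI

The controller is given $H$, $\theta$ and $\rho_{\min}$, or a lower bound used in place of $\rho_{\min}$. It does not need $\rho$, $S$ or $\varepsilon$. Put $\beta=2-2\theta/\pi$.

**Filter.** If $\theta=0$, let $\alpha=\nu=1$. Otherwise let

$$
L=2+\log H,\qquad \alpha=(\beta-1)(1-1/L),\qquad \nu=1-\tan\theta\,\tan(\alpha\pi/2).
$$

Set $\tau=H^{1/(1+\alpha)}$, $q=1-1/\tau$ and $h=\tau^{-\alpha}$. Define weights $m_j$ by

$$
(1-q\zeta)^\alpha=1-\sum_{j\ge1}m_j\zeta^j.
$$

They are nonnegative and sum to $1-h$. The remaining parameters are

$$
\eta=\frac{\nu}{16K^2h},\quad N=\Big\lceil\frac{76K^4\tau}{\nu^2}\Big\rceil,\quad R=\Big\lceil\log_2\frac{2^{14}H^3}{\rho_{\min}}\Big\rceil,\quad \Delta=\frac1{16R},\quad \varepsilon_0=\frac{\nu\Delta}{4K^2}.
$$

**Dead zone and saturation.** Let $\mathrm{dz}_t(y)=\mathrm{sign}(y)\max\{|y|-t,0\}$, applied state by state. Let $\underline g=\max\{g,-H\}$, and let $\mathrm{sat}$ denote clipping to the box $\mathcal B=\{V:\underline g\le V\le H\}$.

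A *stage* with centre $V\in\mathcal B$ and level $\lambda$ starts from $Z_0=V$ and $X_k=V$ for all $k\le0$. For $k=1,\dots,N$, it computes

$$
\begin{aligned}
Y_k&=\textstyle\sum_{j\ge1}m_jX_{k-j}+hZ_{k-1},\\
Z_k&=\mathrm{sat}\Big(V+\mathrm{dz}_{\eta(\lambda+\varepsilon_0)}\big(Z_{k-1}-V+\eta(\tilde\Phi Y_k-Y_k)\big)\Big),\\
X_k&=\textstyle\sum_{j\ge1}m_jX_{k-j}+hZ_k,
\end{aligned} \tag{3}
$$

where $\tilde\Phi Y_k$ is an inexact evaluation of $\Phi Y_k$. The stage returns $U=\frac1N\sum_{k=1}^NX_k$. All iterates lie in $\mathcal B$ by convexity.

Here $Z_k$ integrates the Bellman residual. When $\alpha=1$ and the two nonlinearities are removed, (3) is VI with Nesterov momentum $q$. When $\alpha<1$, the derivative action has fractional order.

**Restarts.** We run $R$ stages. Each is centred at the output of the previous one, and its level is higher by $\Delta$.

**Refinement.** An outer loop applies these stages to a rescaled correction problem. Given $V$ and its backup $\tilde Q$, let $b=\|\max\{g,\max_a\tilde Q(\cdot,a)\}-V\|_\infty$ and

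$$
\Phi'D=\max_a\Big\{\frac{\tilde Q(\cdot,a)-V}{b}+\gamma P_aD\Big\},\qquad g'=\frac{g-V}{b}. \tag{4}
$$

For $D$ in the cube, half the difference of the backups at $D$ and $-D$ gives $\gamma P_aD$ within $\varepsilon$. Two backups therefore evaluate $\Phi'$ within $\varepsilon$.

**Algorithm 1** Dead-Zone Accelerated Value Iteration

```
Solve(Φ, g):
    U ← max{g, −H}
    for i = 1, ..., R:
        U ← output of stage (3) with centre U and level iΔ
    return U

Main:
    V ← 0
    for rounds j = 1, 2, ...:
        back up V and compute b
        if b > 0:  V ← V + b · Solve(Φ′, g′), with Φ′, g′ from (4)
```

## 5 The Error Dynamics

A stage does not aim at $V^*$. It aims at a nearby point whose Bellman error is at most its level. Write $F(V)=V-\Phi V$. A *target* for centre $V$ and level $\lambda$ is a point $W\in\mathcal B$ such that, with $u=W-V$,

$$
F(W)+\lambda\sigma+n=0,\qquad \|\sigma\|_\infty\le1,\qquad \langle\sigma,u\rangle=\|u\|_1. \tag{5}
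$$

Here $n(x)>0$ is allowed only if $W(x)=H$, and $n(x)<0$ only if $W(x)=\underline g(x)$. Consequently $\Gamma(Z)=\langle n,W-Z\rangle$ is nonnegative on $\mathcal B$. Appendix B shows that a target exists. We measure the distance to it before and after the stage by

$$
J_{\rm in}=\tfrac12\|u\|_S^2+\Delta\|u\|_1+\Gamma(V),\qquad J_{\rm out}=\tfrac12K^2\|U-W\|_S^2+\Gamma(U).
$$

**Proposition 2** (Dynamics of the stages)**.** *Suppose Assumption 1 holds. Allow arbitrary real rewards, provided that $T$ maps the cube into itself, and suppose $\Phi$ is evaluated on $\mathcal B$ with supremum-norm error at most $\varepsilon_0$. Then, in* Solve*:*

*(a) every stage satisfies $J_{\rm out}\le J_{\rm in}/2$;*

*(b) the next stage's $J_{\rm in}$ is at most this stage's $J_{\rm out}$;*

*(c) the final output satisfies $\|TU-U\|_\infty\le1/8$.*

Part (a) has no additive noise term. The dead zone limits the harm done by the disturbance to a multiple of $\varepsilon_0\|u\|_1$, which is proportional to the distance to be travelled. Widening the dead zone then makes the next distance short. The Euclidean distance to the moving target thus decays geometrically despite the disturbance, and converting it to the supremum norm costs only $O(\log(H/\rho_{\min}))$ stages.

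**Theorem 3** (Robust acceleration)**.** *Suppose Assumption 1 holds and the backups obey (2) with $0\le\varepsilon\le\varepsilon_0$. After $j$ rounds of Algorithm 1,*

$$
\|TV-V\|_\infty\le4^{-j}H+\tfrac32\varepsilon.
$$

*If $\varepsilon>0$ and $j\ge\log_4(2H/\varepsilon)$, then $\|V-V^*\|_\infty\le2\varepsilon H$, and the greedy policy computed from one more inexact backup loses at most $7\varepsilon H$ at every state.*

*With $\ell=\log(H/\rho_{\min})$, the cost and the tolerance satisfy:*

| Case | Backups per round | Tolerance $\varepsilon_0$ |
|---|---|---|
| $\theta=0$ | at most $C\ell\sqrt H$ | at least $c/\ell$ |
| $0<\theta<\pi/2$ | at most $CK^4\ell^3H^{1/\beta}$ | at least $c/(K^2\ell^2)$ |

The restriction on $\varepsilon$ is mild when $K$ and $\ell$ are moderate, since the guarantee of VI is itself vacuous at $\varepsilon=1$. Take the chain of Theorem 1 with $\varepsilon=H^{-100}$, $\kappa=1/\log H$ and $H$ large. On that chain Algorithm 1 uses $\sqrt H\,\mathrm{polylog}(H)$ backups, while every scalar-gain controller can be forced to use $\Omega(H/\log H)$.

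The exponent $1/\beta=\pi/(2\pi-2\theta)$ cannot be improved.

**Theorem 4** (Optimality of the exponent)**.** *Let $\theta\in[0,\pi/2]$, $\beta=2-2\theta/\pi$ and $\varepsilon\in(0,1]$. For every algorithm, possibly randomized, that uses at most $H^{1/\beta}/8-1$ backups, there are a PE problem and a disturbance obeying (2) on which its supremum-norm error exceeds $H/8$ with probability at least $1/2$. The chain has $d\le1/\rho_{\min}\le(H/\varepsilon)^C$, and it satisfies Assumption 1 with angle $\theta$ if $\theta<\pi/2$.*

*Remark 1.* Farahmand and Ghavamzadeh [2021, Appendix D] conjectured that no single PID controller significantly accelerates VI on all MDPs. The case $\theta=\pi/2$ proves the corresponding statement for arbitrary algorithms, provided that backups are inexact.

## 6 Related Work

The square-root rate for reversible chains with exact backups is due to Goyal and Grand-Clément [2023] and Farahmand and Ghavamzadeh [2021]. Akian et al. [2022] describe complex spectra that permit acceleration, and Lee et al. [2026] accelerate monotone operators given a suitable decomposition. For exact linear problems, rates on a sector follow from classical conformal mapping [Driscoll et al., 1998]. We claim no novelty for the exponent in the absence of errors. Our contribution is to attain it under supremum-norm errors, and to show that scalar gains cannot do so.

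Goyal and Grand-Clément [2023] and Lee and Ryu [2023] prove lower bounds under span conditions, using exact backups and non-reversible chains. Theorem 1 instead concerns chains on which exact acceleration is possible, and Theorem 4 has no span condition. Lee and Ryu also analyze anchoring with inexact backups, but anchoring does not remove the linear dependence on $H$ of the time needed to reduce the value error. De La Vega and Farahmand [2026] accelerate VI by combining exact backups with a surrogate model.

The policy loss of approximate VI can be of order $\varepsilon H^2$. Non-stationary policies [Scherrer and Lesner, 2012] and error averaging [Azar et al., 2012] improve error propagation, but do not give an iteration count sublinear in $H$. In optimization, Devolder et al. [2014] and Cohen et al. [2018] study acceleration with inexact oracles. They measure errors in the geometry that defines smoothness, so our mismatch of norms does not arise.

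Several components of Algorithm 1 are borrowed:

- Dead zones are a standard remedy for bounded disturbances in adaptive control [Peterson and Narendra, 1982].
- Adly and Attouch [2020] show that dry friction lets inertial methods tolerate errors below the friction threshold. This is the closest precedent we know for part (a) of Proposition 2.
- Recursion (3) follows the accelerated proximal scheme of Auslender and Teboulle [2006], with a fractional filter [Podlubny, 1999].
- Lemma 5 is a multiplier argument in the style of Zames and Falb [1968].
- The rising levels imitate De Giorgi's iteration in elliptic regularity, and the outer loop is iterative refinement [Wilkinson, 1963].

The lower bounds use pseudospectra [Trefethen and Embree, 2005] and the idea of a resisting oracle [Nemirovski and Yudin, 1983].

## 7 Conclusion

Under supremum-norm errors, no tuning of scalar gains preserves the acceleration of VI on all reversible chains. A state-wise dead zone does preserve it, with twice the error bound of VI, once errors are below an inverse-logarithmic threshold. The same design attains the optimal horizon exponent under a sector condition.

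The results have limits. Assumption 1 is restrictive for control problems other than optimal stopping, because all policies must share one inner product. The constants are not optimized, and we report no experiments. For $\theta>0$, the filter as written stores all iterates of a stage, whereas a constant number suffices for $\theta=0$. The optimal logarithmic factors remain open.

## A Examples of the Sector Condition

**One chain.** Let $\rho>0$ be stationary for $P$, and let $S$ be the self-adjoint part of $I-\gamma P$ in $L^2(\rho)$. Since $\|P\|\le1$, the eigenvalues of $S$ lie in $[1/H,2]$.

Suppose the complex numerical range of $I-P$ lies in the sector $\{|\arg w|\le\theta\}$. Then so does that of $I-\gamma P=(1-\gamma)I+\gamma(I-P)$. Hence $S^{-1/2}(I-\gamma P)S^{-1/2}$ is the identity plus a skew-adjoint operator of norm at most $\tan\theta$. Its norm is at most $1/\cos\theta$, so Assumption 1 holds with $\|v\|_S^2=\langle v,Sv\rangle$. Reversibility gives $\theta=0$.

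**Short cycles.** Suppose $\rho(x)P(x,y)$ is a nonnegative combination of directed cycles of length at most $m$. The quadratic form of $I-P$ is then the same combination of the forms of $I-\Pi$, where $\Pi$ is a cyclic shift of length $k\le m$. These matrices are normal. Their eigenvalues $1-e^{2\pi ij/k}$ lie in the sector of angle $\pi/2-\pi/m$.

**Weak control.** Let $P_0$ be the reversible reference chain, and put $\|v\|_0^2=\langle v,(I-\gamma P_0)v\rangle$. Cauchy–Schwarz gives

$$
|((P^\pi-P_0)v)(x)|^2\le\frac{t^2}{2H}\sum_yP_0(x,y)(v(y)-v(x))^2.
$$

Thus $\gamma\|(P^\pi-P_0)v\|\le t\|v\|_0/\sqrt H$. Since $\|u\|\le\sqrt H\|u\|_0$, we get $|\langle u,\gamma(P^\pi-P_0)v\rangle|\le t\|u\|_0\|v\|_0$. Take $\|v\|_S^2=(1-t)\|v\|_0^2$.

## B Error Dynamics: Proofs

Along any segment, $F$ is continuous and piecewise affine, with linear parts of the form $I-\gamma P^\pi$. Integrating Assumption 1 along the segment gives, for any rewards,

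$$
\langle F(X)-F(Y),X-Y\rangle\ge\|X-Y\|_S^2,\qquad |\langle F(X)-F(Y),v\rangle|\le K\|X-Y\|_S\|v\|_S. \tag{6}
$$

Because the following problem separates over states,

$$
\mathrm{sat}\big(V+\mathrm{dz}_t(Y-V)\big)=\operatorname*{argmin}_{Z\in\mathcal B}\Big\{t\|Z-V\|_1+\tfrac12\|Z-Y\|^2\Big\}. \tag{7}
$$

By Brouwer's theorem, $W\mapsto\mathrm{sat}(V+\mathrm{dz}_\lambda(W-F(W)-V))$ has a fixed point in $\mathcal B$. The optimality conditions of (7) at that point are (5), so a target exists.

### B.1 Passivity of the Filter

Fix a stage and its target $W$. For $1\le k\le N$, put $e_k=X_k-W$ and $f_k=F(X_k)-F(W)$. Set both to zero for all other integers $k$.

Define $(Me)_k=e_k-\sum_{j\ge1}m_je_{k-j}$. On finitely supported sequences, the form $\sum_k\langle v_k,(Mw)_k\rangle_S$ has symmetric part

$$
\mathcal E(v,w)=h\sum_k\langle v_k,w_k\rangle_S+\frac12\sum_{j\ge1}m_j\sum_k\langle v_k-v_{k-j},w_k-w_{k-j}\rangle_S.
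$$

Let $\mathcal E^-$ be its antisymmetric part. Write $E=\mathcal E(e,e)$ and $t_k=\sum_{j\ge k}m_j$.

**Lemma 5.** *We have $\sum_k\langle f_k,(Me)_k\rangle\ge\nu E$. Moreover,*

$$
h\sum_k\|e_k\|_S^2\le E,\qquad \sum_{k\ge1}t_k\|e_k\|_S^2\le2E,\qquad \sum_k\|(Me)_k\|_S^2\le2E,\qquad \sum_{k\ge1}t_k\le\tau h. \tag{8}
$$

*Proof.* The Fourier symbol of $M$ is $\mu(\omega)=(1-qe^{i\omega})^\alpha$. The forms $\mathcal E$ and $\mathcal E^-$ correspond to its real and imaginary parts. Since $|\arg\mu|\le\alpha\pi/2$, Parseval's identity and Cauchy–Schwarz give, for $\alpha<1$,

$$
|\mathcal E^-(v,w)|\le\tan(\alpha\pi/2)\sqrt{\mathcal E(v,v)\,\mathcal E(w,w)}.
$$

Define $p_k$ by $\langle p_k,\cdot\rangle_S=\langle f_k,\cdot\rangle$. We have $f_k=F(W+e_k)-F(W)$ for every integer $k$. So (6) yields, for all $k$ and $l$,

$$
\langle p_k-p_l,e_k-e_l\rangle_S\ge\|e_k-e_l\|_S^2,\qquad \|p_k-p_l\|_S\le K\|e_k-e_l\|_S.
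$$

Hence $\mathcal E(p,e)\ge E$ and $\mathcal E(p,p)\le K^2E$. It follows that

$$
\mathcal E(p-e,p-e)\le(K^2-1)E=E\tan^2\theta.
$$

Since $\mathcal E^-(e,e)=0$,

$$
\sum_k\langle f_k,(Me)_k\rangle=\mathcal E(p,e)+\mathcal E^-(p-e,e)\ge\nu E.
$$

When $\theta=0$ we have $p=e$, so this also covers $\alpha=1$.

The first bound in (8) is immediate. The second follows by keeping only the terms with $j\ge k\ge1$ in $\mathcal E(e,e)$. The third follows from $|1-\mu|\le1$, which implies $|\mu|^2\le2\operatorname{Re}\mu$. Finally, $\sum_kt_k=\sum_jjm_j=\alpha q\tau^{1-\alpha}\le\tau h$. □

### B.2 Proof of Proposition 2

**Part (a).** Write $\tilde\Phi Y_k=\Phi Y_k+\xi_k$. By (7), $Z_k$ minimizes

$$
\langle F(Y_k)-\xi_k,Z\rangle+(\lambda+\varepsilon_0)\|Z-V\|_1+\frac{1}{2\eta}\|Z-Z_{k-1}\|^2
$$

over $\mathcal B$. Comparing with $W$ and using strong convexity,

$$
\langle F(Y_k)-\xi_k,Z_k-W\rangle+(\lambda+\varepsilon_0)(\|Z_k-V\|_1-\|u\|_1)\le\frac{\|Z_{k-1}-W\|^2-\|Z_k-W\|^2-\|Z_k-Z_{k-1}\|^2}{2\eta}.
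$$

From (5) and the bound on $\xi_k$,

$$
\begin{aligned}
\langle F(W),Z_k-W\rangle&\ge-\lambda(\|Z_k-V\|_1-\|u\|_1)+\Gamma(Z_k),\\
\langle\xi_k,Z_k-W\rangle&\le\varepsilon_0(\|Z_k-V\|_1+\|u\|_1).
\end{aligned}
$$

When we substitute these, all terms in $\|Z_k-V\|_1$ cancel. Put $\Sigma=\sum_{k=1}^N\|Z_k-Z_{k-1}\|^2$ and $y_k=h(Z_k-W)$. Summing over $k=1,\dots,N$ and multiplying by $h$ gives

$$
\sum_k\langle F(Y_k)-F(W),y_k\rangle+h\sum_k\Gamma(Z_k)+\frac{h\Sigma}{2\eta}\le\frac{h\|u\|^2}{2\eta}+2\varepsilon_0hN\|u\|_1. \tag{9}
$$

The last line of (3), together with $X_k-W=-u$ for $k\le0$, gives $y_k=(Me)_k+t_ku$. Let $G=\tau h\|u\|_S^2$. We bound the terms of (9) in four steps.

First, Lemma 5, (6) and Cauchy–Schwarz give

$$
\sum_k\langle f_k,y_k\rangle\ge\nu E-K\sqrt{2EG}\ge\frac{3\nu}4E-\frac{2K^2}{\nu}G.
$$

Second, $X_k-Y_k=h(Z_k-Z_{k-1})$. Also $\sum_k\|y_k\|_S^2\le4E+2G$, by (8) and $t_k\le1$. Therefore

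$$
\begin{aligned}
\Big|\sum_k\langle F(Y_k)-F(X_k),y_k\rangle\Big|&\le Kh\sqrt{2\Sigma(4E+2G)}\\
&\le\frac{h\Sigma}{2\eta}+K^2\eta h(4E+2G)=\frac{h\Sigma}{2\eta}+\frac\nu4E+\frac\nu8G.
\end{aligned}
$$

Third, $\Gamma$ is affine, so $h\Gamma(Z_k)=\Gamma(X_k)-\sum_jm_j\Gamma(X_{k-j})$. As $\Gamma\ge0$ on $\mathcal B$,

$$
h\sum_k\Gamma(Z_k)\ge h\sum_k\Gamma(X_k)-\sum_kt_k\Gamma(V)\ge hN\Gamma(U)-\tau h\Gamma(V).
$$

Fourth, $\|u\|^2\le2H\|u\|_S^2$ and $hH=\tau$ give $h\|u\|^2/(2\eta)\le16K^2G/\nu$.

Inserting these four bounds in (9), and using $\nu\le1\le K$,

$$
\frac\nu2E+hN\Gamma(U)\le\frac{19K^2}{\nu}G+\tau h\Gamma(V)+2\varepsilon_0hN\|u\|_1.
$$

By (8) and convexity, $E\ge hN\|U-W\|_S^2$. Multiplying by $K^2/(\nu hN)$, we obtain

$$
J_{\rm out}\le\frac{38K^4\tau}{\nu^2N}\Big(\tfrac12\|u\|_S^2+\Gamma(V)\Big)+\frac{2K^2\varepsilon_0}{\nu}\|u\|_1\le\tfrac12J_{\rm in}.
$$

**Part (b).** The next stage has centre $U$ and level $\lambda+\Delta$. Denote its quantities by $W'$, $u'=W'-U$ and $\Gamma'$. Applying (5) to each stage,

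$$
\begin{aligned}
\langle F(W'),u'\rangle&=-(\lambda+\Delta)\|u'\|_1-\Gamma'(U),\\
\langle F(W),u'\rangle&=-\lambda\langle\sigma,u'\rangle-\Gamma(U)+\Gamma(W')\ge-\lambda\|u'\|_1-\Gamma(U).
\end{aligned}
$$

On the other hand, adding and subtracting $F(U)$ and using (6),

$$
\langle F(W')-F(W),u'\rangle\ge\|u'\|_S^2-K\|U-W\|_S\|u'\|_S\ge\tfrac12\|u'\|_S^2-\tfrac12K^2\|U-W\|_S^2.
$$

Together these give $\frac12\|u'\|_S^2+\Delta\|u'\|_1+\Gamma'(U)\le J_{\rm out}$.

**Part (c).** The first stage has $V=\underline g$ and $\lambda=\Delta$. So $0\le u\le2H$ and $\Phi V-V\le2H$. By (5) and (6),

$$
J_{\rm in}=\tfrac12\|u\|_S^2-\langle F(W),u\rangle\le\langle\Phi V-V,u\rangle\le4H^2.
$$

By (a) and (b), the last stage has $J_{\rm out}\le4H^22^{-R}$. Its output and target therefore satisfy

$$
\|U-W\|_\infty^2\le\frac{2H}{\rho_{\min}}\|U-W\|_S^2\le\frac{16H^32^{-R}}{\rho_{\min}}\le2^{-10}.
$$

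We claim that any target satisfies $\|TW-W\|_\infty\le\lambda$.

For the upper bound, if $W(x)<H$ then $n(x)\le0$, so $(\Phi W)(x)\le W(x)+\lambda$. Since $g\le W$, also $(TW)(x)\le W(x)+\lambda$. If $W(x)=H$, then $(TW)(x)\le W(x)$ because $T$ preserves the cube.

For the lower bound, if $W(x)>\underline g(x)$ then $n(x)\ge0$, so $(TW)(x)\ge(\Phi W)(x)\ge W(x)-\lambda$. If $W(x)=\underline g(x)$, then $(TW)(x)\ge W(x)$.

The last level is $R\Delta=1/16$. Thus $\|TU-U\|_\infty\le1/16+2/32=1/8$. □

### B.3 Proof of Theorem 3

Suppose a round starts from $V$ with Bellman error $\delta$. By (1), $\|V\|_\infty\le H(1+\delta)$. Its backup therefore has error at most $\varepsilon_1=\varepsilon(1+\delta)$, and $b\le\delta+\varepsilon_1$.

Assume $b>0$. The operator $T'=\max\{g',\Phi'\}$ is a $\gamma$-contraction with $\|T'0\|_\infty=1$, so it preserves the cube. By Proposition 2, Solve returns $D$ with $\|T'D-D\|_\infty\le1/8$. By (4),

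$$
\|T(V+bD)-V-bT'D\|_\infty\le\varepsilon_1.
$$

Since $\varepsilon\le\varepsilon_0\le1/64$, the new Bellman error is at most

$$
\varepsilon_1+\frac b8\le\frac98\varepsilon(1+\delta)+\frac\delta8\le\frac98\varepsilon+\frac\delta4.
$$

The same bound holds if $b=0$, because then $\delta\le\varepsilon_1$. Initially $\delta\le H$, and iterating gives the first claim. The bound on the value error follows from (1).

Once $\delta\le2\varepsilon$, a further backup has error at most $9\varepsilon/8$. Its greedy policy $\pi$, with stopping among the choices, satisfies $\|T^\pi V-TV\|_\infty\le9\varepsilon/4$. Applying (1) to $T^\pi$ and to $T$ gives $\|V^\pi-V^*\|_\infty\le(17/4+2)\varepsilon H\le7\varepsilon H$.

Each round uses at most $2NR+1$ backups, and $R=O(\ell)$. This settles the case $\theta=0$. For $\theta>0$, put $\phi=\pi/2-\theta$. Concavity of the sine gives

$$
\nu=\frac{\cos(\theta+\alpha\pi/2)}{\cos\theta\,\cos(\alpha\pi/2)}\ge\frac{\sin(\phi/L)}{\sin\phi}\ge\frac1L.
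$$

Also $\tau\le H^{1/\beta+1/L}\le eH^{1/\beta}$ and $L=O(\ell)$. The second row of the table follows. □

## C Scalar Gains: Proof of Theorem 1

Both lower bounds use the function $\psi_\beta(\zeta)=(1-\zeta)^\beta/\zeta$.

**Lemma 6.** *Let $\beta\in[1,2]$.*

*(i) If $|\zeta|=1$, then $-\psi_\beta(\zeta)$ has modulus at most $4$ and lies in the sector of angle $\pi-\beta\pi/2$.*

*(ii) For $t>0$, the equation $\psi_\beta(\zeta)=t$ has exactly one solution $s$ with $0<|s|<1$. It lies in $(0,1)$, and $1-s\le t^{1/\beta}$.*

*Proof.* For $\zeta=e^{i\omega}$ with $0<\omega\le\pi$, the argument of $-\psi_\beta(\zeta)$ is $(\pi-\omega)(1-\beta/2)$. This and conjugation give (i).

For (ii), if $\operatorname{Im}\zeta>0$ then $\beta\arg(1-\zeta)-\arg\zeta\in(-2\pi,0)$, so $\psi_\beta(\zeta)$ is not positive. The lower half-disc is symmetric, and $\psi_\beta<0$ on $(-1,0)$. On $(0,1)$, $\psi_\beta$ decreases from $\infty$ to $0$. Finally, $(1-s)^\beta=ts\le t$. □

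In the rest of this appendix, let $\beta=1+\kappa$ and $w_0=c_0\kappa$ for a small absolute constant $c_0$. Define the convex set

$$
\Omega=\{1-w:\ |w|\le w_0,\ |\arg w|\le(1-\kappa)\pi/2\}.
$$

**Lemma 7.** *For $z\in\Omega$ and $\delta\in(0,1/2)$, there are a symmetric stochastic matrix $P_z$ on at most $\exp(C\kappa^{-2}\log(1/\delta))$ states and a complex vector $v_z$ such that $\|v_z\|_\infty=1$ and $\|P_zv_z-zv_z\|_\infty\le\delta$.*

*Proof.* Write $z=1-tw$ with $t\in[0,1]$, $|w|=w_0$ and $|\arg w|\le(1-\kappa)\pi/2$. Then $\operatorname{Re}w\ge\kappa w_0$. On the complete binary tree of depth $D$, let $P_z$ cross each incident edge with probability $t/3$ and otherwise stay put.

Give every vertex at depth $j$ the value $v_j$, where

$$
v_{-1}=v_0=1,\qquad 2v_{j+1}=3(1-w)v_j-v_{j-1}.
$$

Then $P_zv=zv$ at every vertex except the leaves. The characteristic roots of the recurrence are $1-3w+O(w_0^2)$ and $\frac12+O(w_0)$. For small $c_0$, they are at least $1/4$ apart and have modulus at most $1-c_0\kappa^2$. The defect at the leaves is therefore at most $C(1-c_0\kappa^2)^D$. Choose $D=O(\kappa^{-2}\log(1/\delta))$ to make it at most $\delta$, and divide $v$ by $\|v\|_\infty\ge1$. □

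**The instance.** Set $\delta=\varepsilon/(100H)$. Choose $\mathcal N\subset\Omega$ of size $O(H^4)$ such that every point of $\Omega$ is within $w_0/(1000H^2)$ of $\mathcal N$. The chain is the disjoint union of four copies of $P_z$ for each $z\in\mathcal N$. Copy $m\in\{0,1,2,3\}$ has reward $\operatorname{Re}(i^mv_z)$. The bound on $d$ follows from Lemma 7.

**The disturbance.** For a real number $b$ and a real polynomial $p$, let $V[b,p]$ equal $b+\operatorname{Re}(i^mp(z)v_z)$ on copy $(z,m)$. For every complex $y$,

$$
\max_m\|b+\operatorname{Re}(i^myv_z)\|_\infty\ge|y|/\sqrt2. \tag{10}
$$

Answer the query $V[b,p]$ with $V[\gamma b,\,1+\gamma zp(z)]$. This is well defined, since the query determines $b$ and the values of $p$ on $\mathcal N$. By Lemma 7 and (10), the error is at most $\sqrt2\,\delta\|V[b,p]\|_\infty$, so (2) holds.

By induction, all queries have this form, and the output after $k$ backups is $V[b,p]$ with $\deg p\le k-1$. Suppose its error is at most $H/20$. We may assume $k\le H$.

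**Accuracy on $\Omega$.** On $\Omega$ we have $|1-\gamma z|\ge1/H$. Hence

$$
\Big\|(I-\gamma P_z)^{-1}v_z-\frac{v_z}{1-\gamma z}\Big\|_\infty\le\delta H^2\le\frac H{100}.
$$

By (10), $|p(z)-(1-\gamma z)^{-1}|\le0.085H$ on $\mathcal N$.

Every point of $\Omega$ lies on a segment in $\Omega$ of length at least $w_0/2$. Markov's inequality says that, on a segment of length $l$, a polynomial of degree at most $k$ satisfies $\max|p'|\le(2k^2/l)\max|p|$. Thus $\max_\Omega|p'|\le(4H^2/w_0)\max_\Omega|p|$.

Moving to the nearest point of $\mathcal N$ therefore changes $p$ by at most $0.004\max_\Omega|p|$, which gives $\max_\Omega|p|\le1.09H$. It changes $(1-\gamma z)^{-1}$ by at most $0.001$. We conclude that

$$
|p(z)-(1-\gamma z)^{-1}|\le H/10\qquad\text{for all }z\in\Omega. \tag{11}
$$

In particular $p\ne0$, so $k\ge1$.

**The degree of $p$.** Put $z(\zeta)=1+(w_0/4)\psi_\beta(\zeta)$. By Lemma 6, this maps the unit circle into $\Omega$. The equation $\gamma z(\zeta)=1$ has a single solution $s$ in the punctured disc, and $1-s\le(8/(w_0H))^{1/\beta}$. This solution is simple, because

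$$
\gamma|z'(s)|=\frac1H\Big(\frac{\beta}{1-s}+\frac1s\Big).
$$

The function

$$
\Psi(\zeta)=\zeta^{k-1}\,\frac{\zeta-s}{1-s\zeta}\,\Big(p(z(\zeta))-\frac1{1-\gamma z(\zeta)}\Big)
$$

has removable singularities at $0$ and $s$. It is otherwise analytic in the disc and continuous on its closure. By (11) and the maximum principle,

$$
\frac H{10}\ge|\Psi(s)|=\frac{Hs^k}{(1+s)(\beta s+1-s)}\ge\frac{Hs^k}{3}.
$$

Hence $1-k(1-s)\le s^k\le0.3$, and $k\ge0.7\,(w_0H/8)^{1/\beta}\ge c\,\kappa H^{1-\kappa}$. □

## D Optimality of the Exponent: Proof of Theorem 4

Here $\beta=2-2\theta/\pi$. Suppose the algorithm uses $k$ backups, with $k+1\le H^{1/\beta}/8$.

**A walk with the right angle.** The series $f(\zeta)=\zeta+(1-\zeta)^\beta/\beta=\sum_{j\ge0}f_j\zeta^j$ has nonnegative coefficients summing to one. Consider the walk on the integers that moves from $i$ to $i-1+j$ with probability $f_j$.

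Let $n=\lceil2H\rceil$. Let $A$ be the transition matrix of this walk modulo $n$, and let $B$ be its restriction, without wrapping, to $\{0,\dots,n-1\}$. Then $0\le B\le A$ entrywise, and $B_{ij}=0$ for $j<i-1$. The matrices $I-A$ and $I-B$ are circulant and Toeplitz, respectively, with symbol $1-f(\zeta)/\zeta=-\psi_\beta(\zeta)/\beta$. By Lemma 6(i), their numerical ranges lie in the sector of angle $\theta$.

**The instance.** The states are pairs $(i,y)$ with $0\le i<n$ and $1\le y\le2m$. Independently for each layer $i$, draw $\sigma_i\in\{\pm1\}^{2m}$ whose first half is uniform and whose second half is the negative of the first. Define

$$
P'((i,y),(j,y'))=\frac{A_{ij}+B_{ij}\,\sigma_i(y)\sigma_j(y')}{2m}.
$$

This matrix is doubly stochastic and orthogonally equivalent to $A\oplus B\oplus0$.

Obtain $P$ by slowing down layer $0$: there the chain follows $P'$ with probability $1/H$ and otherwise stays put. A stationary distribution $\rho$ is proportional to $H$ on layer $0$ and to $1$ elsewhere. The form $\langle u,(I-P)v\rangle$ is a positive multiple of $u^\top(I-P')v$. By Appendix A, Assumption 1 holds when $\theta<\pi/2$.

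The reward is $\sigma_0(y)$ on layer $0$ and zero elsewhere.

**Its value function.** We have $V^*(i,y)=\sigma_i(y)u_i$, where $u\ge0$ solves

$$
u_0=1+\gamma^2u_0+\frac\gamma H(Bu)_0,\qquad u_i=\gamma(Bu)_i\quad(i\ge1).
$$

In particular $u_0\ge H/2$. Let $s\in(0,1)$ solve $\gamma f(s)=s$, which is the equation $\psi_\beta(s)=\beta/(H-1)$. Then $s\le\gamma$, and $1-s\le4H^{-1/\beta}$ by Lemma 6(ii).

The sequence $w_i=s^i-s^n$ is nonpositive for $i\ge n$. Hence $\gamma(Bw)_i\ge s^i-\gamma s^n\ge w_i$ for $1\le i<n$. Since $w_0\le1$, the comparison principle gives $u\ge u_0w$. Therefore

$$
u_{k+1}\ge\frac H2\Big(\frac12-e^{-2}\Big)>\frac H8.
$$

**The disturbance.** Apart from the reward, the signs enter a backup only through the terms

$$
B_{ij}\,\sigma_i(y)\,a_j(V),\qquad a_j(V)=\frac1{2m}\sum_{y'}\sigma_j(y')V(j,y').
$$

Consider an idealized run in which the $t$-th answer omits all such terms with $j\ge t$. Because $B_{ij}=0$ for $i>j+1$, induction shows that the first $t$ answers depend only on $\sigma_0,\dots,\sigma_t$ and the algorithm's randomness. The $t$-th query $V$ is thus independent of $\sigma_j$ for $j\ge t$. Hoeffding's inequality gives

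$$
\Pr\big[\,|a_j(V)|>\varepsilon\|V\|_\infty/H\,\big]\le2\exp\big(-m\varepsilon^2/(2H^2)\big).
$$

Take $m=\lceil CH^2\varepsilon^{-2}\log H\rceil$, which gives the stated bounds on $d$ and $\rho_{\min}$. The rows of $B$ sum to at most one. By a union bound over $j$ and $t$, all idealized answers obey (2) with probability at least $3/4$. The actual oracle gives the idealized answer when it obeys (2), and the exact answer otherwise.

The idealized output is independent of $\sigma_{k+1}$. To have error at most $H/8$, it must match every sign in layer $k+1$, which has probability at most $2^{-m}$. The actual run therefore succeeds with probability at most $1/4+2^{-m}\le1/2$. Averaging over the signs yields a fixed instance with this property. □

## References

S. Adly and H. Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM Journal on Optimization*, 2020.

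M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. *SIAM Journal on Matrix Analysis and Applications*, 2022.

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 2006.

M. G. Azar, V. Gómez, and H. J. Kappen. Dynamic policy programming. *Journal of Machine Learning Research*, 2012.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

M. B. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. In *ICML*, 2018.

N. De La Vega and A.-m. Farahmand. Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052, 2026.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

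T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.

A.-m. Farahmand and M. Ghavamzadeh. PID accelerated value iteration algorithm. In *ICML*, 2021.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.

T. Komorowski, C. Landim, and S. Olla. *Fluctuations in Markov Processes*. Springer, 2012.

Jongmin Lee and E. K. Ryu. Accelerating value iteration with anchoring. In *NeurIPS*, 2023.

Jaewook Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. B. Peterson and K. S. Narendra. Bounded error adaptive control. *IEEE Transactions on Automatic Control*, 1982.

I. Podlubny. Fractional-order systems and $PI^\lambda D^\mu$-controllers. *IEEE Transactions on Automatic Control*, 1999.

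B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NeurIPS*, 2012.

L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.
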